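# Rates and Limits for Unsupervised Spectral Learning of FSTs

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-State Transducers (FST) define distributions over pairs of sequences whose alignment is usually hidden. Bailly, Carreras and Quattoni [2] proved that rank minimization identifies the rank and the parameters of such a distribution. Their theorem gives no bound on the basis, the rate of convergence, or the sample size needed to find the rank. In this paper we bound all three, and show that the bounds are close to the best possible. For rank $d$, pairs of total length $4d-2$ suffice. With a stability constraint, fitting these pairs recovers the whole distribution in $L_1$ at rate $N^{-1/2}$, uniformly and with no condition on singular values. Parameters converge at rate $N^{-1/(2\kappa)}$, where the worst-case exponent is $\kappa=2^{d^{2+o(1)}}$ for fixed alphabets with at least four input letters. Finding the rank can require doubly exponentially many samples. Computing it from exact probabilities is hard for the existential theory of the reals, so no polynomial method identifies the rank of every FST distribution unless P = NP.

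## 1 Introduction

This paper studies how much data is needed to learn an FST from input-output pairs. When the alignment of each pair is observed, an FST is a weighted automaton over bi-symbols, and spectral methods learn it at rate $N^{-1/2}$, with constants that depend on a smallest singular value [8, 3]. When alignments are hidden, each observable probability is a sum of many entries of the Hankel matrix, and the entries themselves are unknown.

Bailly et al. [2] proposed to search for a Hankel matrix of least rank that agrees with these sums up to a tolerance $\mu\approx N^{-1/2}$. Their Propositions 4–6 state that a suitable finite basis exists, that the rank is correct once $\mu$ is below a threshold $\mu_2$, and that the parameter error is $O(\epsilon)$ once $\mu$ is below a threshold $\mu_\epsilon$. The basis comes from a Noetherian argument and the thresholds from compactness, so none of them is quantified. They also ask whether identifiability can be achieved by a polynomial method.

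Our contribution is a quantitative form of this theorem, with bounds on both sides. For fixed alphabets, the results are the following.

- **Basis.** Pairs of length at most $4d-2$ suffice for every distribution of rank $d$. Length $4d-4$ is sometimes necessary.
- **Distribution.** Rank minimization over stable FSTs has $L_1$ error $O(\mu)$, summed over pairs of all lengths. This holds for every sample size, whether or not the rank has been found.
- **Parameters.** One can take $\mu_\epsilon=c\,\epsilon^{\kappa}$ with $\log\kappa=O(d^2\log d)$. Some distributions require $\log\kappa\ge d^{2-o(1)}$, and no estimator does better uniformly near them.
- **Rank.** For models of polynomial bit size, a threshold of $2^{-2^{O(d^2\log d)}}$ suffices. Every estimator needs $2^{2^{d^{2-o(1)}}}$ samples in the worst case.
- **Computation.** Finding the rank is $\exists\mathbb R$-hard, even when the distribution is given as a finite table.

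Apart from [2], the closest earlier result is the theorem of Harju and Karhumäki [6], revisited by Worrell [18]: two multitape automata that agree exactly on short inputs agree everywhere. We prove that approximate agreement propagates to all lengths with only a linear loss. The proof combines their use of skew fields with a criterion for integral dependence [12]. The idea of controlling all coefficients of a series through an ideal generated by the first ones goes back to Bautin; see [5]. Covering arguments for probabilistic automata [1] also avoid singular values, but they concern estimators that fit complete sequences. Our upper bounds on the two thresholds follow from the length bound and known effective inequalities [11, 9].

The lower bounds rest on a new encoding, in the spirit of Mnëv's universality theorem [14], in which hidden alignments simulate arbitrary systems of matrix equations. Slow rates are known for finite mixtures, where the exponent is linear in the number of components and the cause is that components merge [7]. Here the exponent is exponential in nearly $d^2$, and the rank stays fixed. Hardness is known for general affine rank minimization [13] and for minimizing automata with probabilistic weights [10]. In contrast, one-tape automata with unrestricted weights can be minimized in polynomial time (see [10]). We show that hiding the alignment makes the unrestricted problem hard.

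Section 2 fixes notation. Section 3 shows that short pairs control an FST. Section 4 gives the guarantees for rank minimization, Section 5 gives the lower bounds, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Finite-State Transducers

Let $\Sigma_+$ and $\Sigma_-$ be the input and output alphabets, and let $*$ be the empty symbol. Let $\Sigma$ be the set of bi-symbols $(x,y)\neq(*,*)$ with $x\in\Sigma_+\cup\{*\}$ and $y\in\Sigma_-\cup\{*\}$. Words over $\Sigma$ are *aligned sequences*. The set $[s,t]$ consists of those that spell the pair $(s,t)$ once the empty symbols are erased. The *length* of $(s,t)$ is $|s|+|t|$.

**Definition 1.** *An FST $A$ with $d$ states consists of $\alpha_1,\alpha_\infty\in\mathbb R^d$ and matrices $M^x_y\in\mathbb R^{d\times d}$ for $(x,y)\in\Sigma$. Writing $M_w$ for the product of the matrices along $w$, it computes*
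$$r_A(w)=\alpha_1^\top M_w\alpha_\infty,\qquad r_A(s,t)=\sum_{w\in[s,t]}r_A(w).$$
*It is* probabilistic *if $w\mapsto r_A(w)$ is a probability distribution.*

Such an FST has $n_d=|\Sigma|d^2+2d$ weights, and $r_A(s,t)$ is a polynomial in them of degree at most $|s|+|t|+2$. States with zero weights can always be added.

**Definition 2.** *The* rank *of a distribution $p$ over pairs is the least number $d$ of states of an FST computing $p$. The set of $d$-state FSTs computing $p$ is $\mathcal V_p$. The error of a $d$-state FST $A$ is $\operatorname{dist}(A,\mathcal V_p)$, measured in the maximum norm on weights.*

**Definition 3.** *Let $\rho_j(A)=\max_i\sum_{|w|=j}\sum_l|(M_w)_{il}|$. The FST $A$ is* stable *if $\rho_j(A)\le1/2$ for some $j\geq 1$. For an integer $R\ge1$, let $\mathcal B_{d,R}$ be the set of $d$-state FSTs with weights in $[-R,R]$. Let $\mathcal K_{d,R}$ be its subset where $\rho_j\le 1/2$ for some $1\le j\le R$.*

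Both sets are compact. Since $\rho_{i+j}\le\rho_i\rho_j$, stability is equivalent to $\sum_j\rho_j<\infty$. A $d$-state stochastic machine that, from every state, makes fewer than $R$ transitions with probability at least $1/2$ lies in $\mathcal K_{d,R}$.

Every probabilistic FST in $\mathcal V_p$ is stable. Indeed, it is a minimal weighted automaton over $\Sigma$, so its forward and backward vectors span $\mathbb R^d$. Each entry of $M_w$ is thus a fixed finite combination of values $r_A(uwv)$, and these are summable over $w$.

### 2.2 Hankel Matrices

A Hankel matrix of order $j$ is indexed by aligned sequences of length at most $j$, and its entry at $(u,v)$ depends only on $uv$. We write $H(uv)$ for this entry, $H^{(i)}$ for the block of order $i\le j$, and $r_H(s,t)=\sum_{w\in[s,t]}H(w)$. The Hankel matrix of an FST $A$ has entries $r_A(uv)$, and its rank is at most the number of states. If $A$ is probabilistic, all row and column sums are at most 1, so $\|H\|_2\le1$.

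**Proposition 1** ([2, Proposition 2])**.** *Let $H$ have order $j+1$, with $\operatorname{rank}H=\operatorname{rank}H^{(j)}=k$. Let $H^{(j)}=L_1\Delta L_2^\top$ be a thin singular value decomposition. For $|u|,|v|\le j$ put $H_\sigma(u,v)=H(u\sigma v)$ and $H_1(u)=H_\infty(u)=H(u)$. Then the $k$-state FST*
$$\alpha_1^\top=H_1^\top L_2\Delta^{-1},\qquad M_\sigma=L_1^\top H_\sigma L_2\Delta^{-1},\qquad\alpha_\infty=L_1^\top H_\infty$$
*has value $H(w)$ on every $w$ with $|w|\le2j$.*

We call this the *spectral FST* of $H$. It is the model of [2], written in singular coordinates. If $\|H\|_2\le1$, its weights are at most $1/\sigma_k(H^{(j)})$ in absolute value.

### 2.3 Observable Statistics

For a function $f$ on pairs, $\|f\|_1$ and $\|f\|_2$ range over all pairs, and $\|f\|_{[\ell]}$ is the Euclidean norm over pairs of length at most $\ell$. Let $p_S$ be the empirical distribution of $N$ independent draws from $p$, and let $0<\delta\le1/2$. As in [2], the tolerance is
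$$\mu=\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt N}.$$
We have $\mathbb E\|p_S-p\|_2^2\le1/N$, and changing one draw moves $p_S$ by at most $\sqrt2/N$. By McDiarmid's inequality, with probability at least $1-\delta$,
$$\|p_S-p\|_2\le\frac{1+\sqrt{\log(1/\delta)}}{\sqrt N}\le\frac67\,\mu.\tag{1}$$

## 3 Controlling an FST from Short Pairs

The next result bounds the distance between two distributions without comparing their parameters. Part (i) is the theorem of [6], adapted to transitions that emit two symbols. Part (ii) is new.

**Proposition 2.** *(i) Two FSTs with at most $d$ states that agree on all pairs of length at most $4d-2$ agree on all pairs.*

*(ii) There is a constant $C$, depending only on $d$, $R$ and the alphabets, such that all $A,A'\in\mathcal K_{d,R}$ satisfy*
$$\|r_A-r_{A'}\|_1\le C\,\|r_A-r_{A'}\|_{[4d-2]}.$$

*Proof.* See Appendix 7.1. □

**Example 1.** The length cannot be reduced by more than 2, even for distributions. Take $d\ge2$ and $0<\lambda_1<\dots<\lambda_{2d}<1$, and let $c_i=\prod_{j\ne i}(\lambda_i-\lambda_j)^{-1}$. The signs of the $c_i$ alternate. The sum $\sum_ic_i\lambda_i^k$ vanishes for $k\le2d-2$ and equals 1 for $k=2d-1$.

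Normalize the positive and the negative coefficients separately, and use them to mix the geometric laws $(x^k,y^k)\mapsto(1-\lambda_i)\lambda_i^k$. This gives two probabilistic $d$-state FSTs whose distributions first differ at length $4d-4$.

## 4 FST Learning as Rank Minimization

Let $D$ be a known upper bound on the rank. The first program is that of [2], with an explicit basis that does not otherwise depend on $p$:
$$\begin{aligned}\underset{H}{\text{minimize}}\quad&\operatorname{rank}H\\ \text{subject to}\quad&H\text{ is a Hankel matrix of order }3D,\\&\|r_H-p_S\|_{[4D-2]}\le\mu,\qquad\|H\|_2\le1.\end{aligned}\tag{2}$$
It returns the spectral FST of a solution. The second program replaces the norm constraint by a constraint on the FST, where $\mathcal C$ is either $\mathcal B$ or $\mathcal K$:
$$\begin{aligned}\underset{k,\,A}{\text{minimize}}\quad&k\\ \text{subject to}\quad&A\in\mathcal C_{k,R},\qquad\|r_A-p_S\|_{[4D-2]}\le\mu.\end{aligned}\tag{3}$$

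### 4.1 Theoretical Properties

We begin with the distribution, for which no threshold is needed.

**Proposition 3.** *There is a constant $C$, depending only on $D$, $R$ and the alphabets, with the following property. For every distribution $p$ computed by an FST in $\mathcal K_{D,R}$ and every $N$, with probability at least $1-\delta$, every solution $\hat A$ of (3) with $\mathcal C=\mathcal K$ satisfies*
$$\|r_{\hat A}-p\|_1\le C\mu.$$

*Proof.* Under (1) the target is feasible, so $\hat A$ has at most $D$ states. Also $\|r_{\hat A}-p\|_{[4D-2]}\le2\mu$. Pad $\hat A$ to $D$ states and apply Proposition 2(ii). □

We now turn to the rank and the parameters.

**Proposition 4.** *Let $p$ have rank $d\le D$, and put $\bar\kappa=(24d)^{n_d}$. For program (2), suppose that some FST in $\mathcal V_p$ has a Hankel matrix of order $3D$ with norm at most 1. For program (3), suppose that $\mathcal V_p$ meets $\mathcal C_{d,R}$.*

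*(i) There are $\mu_0,C>0$, independent of $N$ and $\delta$, such that the following holds whenever $\mu<\mu_0$. With probability at least $1-\delta$, every solution gives an FST $\hat A$ with exactly $d$ states, with weights bounded by $C$, and with*
$$\operatorname{dist}(\hat A,\mathcal V_p)\le C\mu^{1/\bar\kappa}.$$

*(ii) Suppose also that $p$ is computed by an FST with at most $D$ states and rational weights, whose numerators and common denominator are bounded by $2^b$, with $b\ge1$. Then for program (3) one can take*
$$\mu_0=(2^bR)^{-(2D)^{O(n_D)}}.$$

*Proof.* See Appendix 7.2. □

The hypothesis for (2) says that a minimal model meets the norm constraint. The proofs in [2] use it too, and it holds when $\mathcal V_p$ contains a probabilistic FST. The hypothesis for (3) with $\mathcal C=\mathcal B$ holds for every $p$ once $R$ is large.

## 5 Lower Bounds

In this section $|\Sigma_+|\ge4$ and $|\Sigma_-|\ge1$. We use the input letters $a,x_1,x_2,x_3$ and the output letter $y$.

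### 5.1 Encoding Equations in Alignments

Weight can be moved from one alignment of a pair to another. Two such moves interact quadratically, as the next example shows.

**Example 2.** Consider five states, with initial state 1, final state 5, and the following transitions, where $P$ and $Q$ are real numbers.

| Bi-symbol | Transitions and weights |
|---|---|
| $(a,*)$ | $j\to j+1$: $1$ |
| $(x_2,*)$ | $2\to4$: $1$ |
| $(*,y)$ | $1\to2$: $1+P$; $\quad 4\to5$: $1+Q$ |
| $(a,y)$ | $1\to3$: $1-P$; $\quad 3\to5$: $1-Q$ |
| $(x_1,y)$ | $1\to4$: $1$; $\quad 2\to5$: $1$ |
| $(x_2,y)$ | $1\to4$: $1-P$; $\quad 2\to5$: $1-Q$ |

Only two pairs have values that depend on $P$ and $Q$:
$$r(x_1,yy)=2+P+Q,\qquad r(x_2,yy)=3+P+Q-PQ.$$
Taking $P=-Q=\tau$ changes aligned values by order $\tau$, and observable values by only $\tau^2$.

The general construction replaces $P$ and $Q$ by matrices.

**Definition 4.** *A* matrix system *has unknowns $W_1,\dots,W_g\in\mathbb R^{\nu\times\nu}$ and equations*
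$$\epsilon_i\,W_{a_i}W_{b_i}+\sum_jc_{ij}W_j=E_i\qquad(1\le i\le q),$$
*where $\epsilon_i\in\{0,1\}$ and $c_{ij}\in\mathbb R$. Its* size *is $(g+q)\nu$, and its* right-hand side *is $E=(E_1,\dots,E_q)$.*

**Proposition 5.** *Fix the left-hand sides of a matrix system, an integer $d$ at least 8 times its size, and an integer $\varrho\ge1$. There are finitely supported functions on pairs*
$$f_E=f_0+\sum_eE_e\,\mathbf 1_{z(e)},$$
*where $e$ ranges over the scalar entries of $E$ and the pairs $z(e)$ are distinct, such that $f_0\ge0$, $f_0(z(e))\ge\varrho+1$, and the following hold for every $E$.*

*(a) If an FST $A$ with at most $d$ states computes $f_E$, then it has exactly $d$ states and the system has a solution. The entries of this solution are affine functions, independent of $E$ and $A$, of the values $r_A(w)$ with $|w|\le2d$.*

*(b) Every solution gives a $d$-state FST computing $f_E$. If the solution has entries in $[-\varrho,\varrho]$, this FST has nonnegative weights.*

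*(c) For rational data, the table of $f_E$ and an FST with at most $2d$ states computing it can be built in time polynomial in $d$ and the bit size of the data, including $\varrho$. The nonnegative weights in (b) are at most exponential in such a polynomial.*

*Proof.* See Appendix 7.3. □

When the entries of $E$ lie in $[-\varrho,\varrho]$, the function $f_E$ is nonnegative with total mass at least 1. It can then be normalized to a distribution by scaling $\alpha_1$.

### 5.2 Sample Complexity

A chain of $n$ scalar squarings would give an exponent $2^n$ with $O(n)$ states. To approach Proposition 4, we fit $d^{2-o(1)}$ squarings into $d$ states, by performing many of them within each matrix product.

**Proposition 6.** *For every large $d$ there is an integer $\kappa$ with*
$$\log_2\kappa\ge d^2\,2^{-O(\sqrt{\log d})},$$
*and there are distributions $p_\tau$ of rank $d$, for $0\le\tau\le1/2$, computed by probabilistic $d$-state FSTs, such that the following hold.*

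*(i) Fix $D\ge d$ and sample from $p_0$. There is $c>0$ such that, for all small $\mu$, with probability at least $1-\delta$, program (2) has a solution with error at least $c\mu^{1/\kappa}$.*

*(ii) Fix $R$. There are $c>0$ and $\tau_N\to0$ such that, for all large $N$, every estimator with values in $\mathcal B_{d,R}$ has error at least $cN^{-1/(2\kappa)}$ with probability at least $1/3$ on one of the targets $p_0$, $p_{\tau_N}$.*

*(iii) There are also distributions $p$ of rank greater than $d$ and $p'$ of rank $d$, at total variation distance at most $2^{-\kappa}$. The first is computed by an FST with at most $2d$ states and rational weights of $d^{O(1)}$ bits. The second is computed by a probabilistic $d$-state FST with weights at most $2^{d^{O(1)}}$. Any estimator that finds the rank of both with probability at least $2/3$ needs $N\ge2^\kappa/3$.*

*Proof.* See Appendix 7.4. □

For fixed alphabets, Propositions 4 and 6 show that the worst-case exponent of program (2) is $2^{d^{2+o(1)}}$. Part (ii) is a local minimax statement. As for mixtures [7], it does not exclude faster rates that are not uniform in the target. The bound $R$ is needed because rescaling the states can make all transition weights arbitrarily small.

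### 5.3 Computational Complexity

**Proposition 7.** *Given $d$ and a finitely supported distribution $p$, as a table of rational numbers, deciding whether $p$ has rank at most $d$ is $\exists\mathbb R$-hard, and hence NP-hard.*

*Proof.* Real solvability of systems of equations of the forms $u=1$, $u+v=w$ and $uv=w$ is $\exists\mathbb R$-complete (see [16]). These are matrix systems with $\nu=1$ and right-hand sides in $\{0,1\}$. Apply Proposition 5 with $\varrho=1$ and $d$ equal to 8 times the size, and normalize $f_E$. By (a) and (b), the result has rank at most $d$ exactly when the system is solvable. By (c), the reduction takes polynomial time. □

Thus, unless P = NP, no polynomial method retains the rank identifiability of [2] for all FST distributions. This does not rule out methods for restricted classes, or methods that return more states than necessary.

## 6 Conclusion

We have made the identifiability theorem for unaligned FSTs quantitative. For stable models, short observable statistics determine the distribution at the parametric rate. The parameters and the rank of a minimal model are much harder to obtain, because hidden alignments can encode arbitrary polynomial equations.

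Three questions remain. The constant in Proposition 3 is uniform but not explicit. The logarithm of the worst-case exponent is located only between $d^2\,2^{-O(\sqrt{\log d})}$ and $O(d^2\log d)$. Finally, our lower bounds use four input letters, and we do not know whether two suffice.

## 7 Appendix

### 7.1 Proof of Proposition 2

**Lemma 1.** *Let $A$ be an $n$-state FST with weights in $\mathbb C[[\tau]]$. If $\tau^e$ divides $r_A(s,t)$ for all pairs of length at most $2n-2$, then it divides $r_A(s,t)$ for all pairs.*

*Proof.* A product of two free groups admits an order invariant under multiplication on both sides. By the Malcev–Neumann theorem [15], its complex group algebra embeds in a skew field $\mathbb D$ in which $\mathbb C$ is central. We view pairs $(s,t)$ as linearly independent elements of $\mathbb D$.

Let $O=\mathbb D[[\tau]]$, with $\tau$ central. Every nonzero left ideal of $O$ is generated by a power of $\tau$. By induction on the number of coordinates, every left submodule of $O^{2n}$ is therefore generated by at most $2n$ elements.

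Define matrices over $O$ by
$$T_1=\sum_xM^x_*\,(x,\varepsilon)+\sum_yM^*_y\,(\varepsilon,y),\qquad T_2=\sum_{x,y}M^x_y\,(x,y),$$
where $x$ and $y$ range over letters. Put $v_{-1}=0$, $v_0=\alpha_1^\top$ and $v_k=v_{k-1}T_1+v_{k-2}T_2$. Then
$$\phi_k:=v_k\alpha_\infty=\sum_{|s|+|t|=k}r_A(s,t)\,(s,t).$$
The hypothesis says that $\phi_{-1},\dots,\phi_{2n-2}\in\tau^eO$, and we must show this for all $\phi_k$.

The rows $w_k=(v_k,v_{k-1})$, for $k\ge0$, satisfy $w_{k+1}=w_kT$ for a fixed matrix $T$. Let $W$ be the left module they generate. Then $W/\tau W$ is a left $\mathbb D$-vector space of dimension at most $2n$, and $T$ acts linearly on it. In this quotient, the spans of $w_0,\dots,w_j$ grow strictly until they become invariant under $T$. Hence $w_0,\dots,w_{2n-1}$ span it.

Let $W'\subset W$ be generated by these $2n$ rows. We have shown that $W=W'+\tau W$, and iterating gives $W=W'+\tau^eW$. The left-linear map $(v,v')\mapsto v'\alpha_\infty$ sends $w_k$ to $\phi_{k-1}$. It sends both $W'$ and $\tau^eW$ into $\tau^eO$, so every $\phi_k$ lies in $\tau^eO$. □

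We recall the valuative criterion of [12, Théorème 2.1].

**Lemma 2.** *Let $h,g_1,\dots,g_r$ be holomorphic near $\theta_0\in\mathbb C^n$. Suppose that $\operatorname{ord}_0(h\circ\gamma)\ge\min_i\operatorname{ord}_0(g_i\circ\gamma)$ for every holomorphic arc $\gamma$ with $\gamma(0)=\theta_0$. Then $|h|\le C\max_i|g_i|$ near $\theta_0$, for some $C$.*

#### 7.1.1 Completion of the proof

The difference of two $d$-state FSTs is computed by a block-diagonal FST with $n=2d$ states. Lemma 1, with constant weights and $e=1$, gives (i).

For (ii), let $\theta$ denote the weights of a $2d$-state FST, and put $g(\theta)=\|r_\theta\|_{[4d-2]}$. Differences of members of $\mathcal K_{d,R}$ form a compact set of stable FSTs. If (ii) fails, this set contains a sequence $\theta_j\to\theta_0$ with
$$\|r_{\theta_j}\|_1>j\,g(\theta_j).$$
By (i), $g(\theta_j)>0$.

Since $\theta_0$ is stable, some $\rho_i$ is at most $3/4$ on a bounded complex polydisc $\Omega$ around $\theta_0$. By submultiplicativity, $\|r_\theta\|_1\le C_0$ on $\Omega$ for some $C_0$. We may assume that all $\theta_j$ lie in $\Omega$.

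Let $\mathcal E$ be the closed linear span of the functions $\theta\mapsto r_\theta(s,t)$ in the Banach space of bounded holomorphic functions on $\Omega$. By Lemma 1, each of these functions satisfies the hypothesis of Lemma 2, with the $g_i$ taken to be the values on pairs of length at most $4d-2$. That hypothesis asks for certain Taylor coefficients along arcs to vanish, so it is preserved by linear combinations and uniform limits. It therefore holds for all $h\in\mathcal E$.

By Lemma 2, the continuous functionals $h\mapsto h(\theta_j)/g(\theta_j)$ are pointwise bounded on $\mathcal E$. By the Banach–Steinhaus theorem, their norms are bounded by some $C_1$.

Fix $j$ and a finite set of pairs. Let $h(\theta)=\sum\pm r_\theta(s,t)$ over this set, with the signs of the numbers $r_{\theta_j}(s,t)$. Then $\sup_\Omega|h|\le C_0$, so
$$\sum|r_{\theta_j}(s,t)|=h(\theta_j)\le C_0C_1\,g(\theta_j).$$
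The finite set is arbitrary, so $\|r_{\theta_j}\|_1\le C_0C_1g(\theta_j)$. This is a contradiction for large $j$. □

### 7.2 Proof of Proposition 4

We use two known bounds. The first is the global Łojasiewicz inequality of [11].

**Lemma 3.** *Let $F$ be a polynomial map on $\mathbb R^n$ of degree $e$, with a nonempty zero set $V$. There is $c>0$ such that, for all $\theta$,*
$$\|F(\theta)\|\ge c\left(\frac{\operatorname{dist}(\theta,V)}{1+\|\theta\|^2}\right)^{e(6e-3)^{n-1}}.$$

The second is the main theorem of [9], applied to a box.

**Lemma 4.** *Let $G$ be an integer polynomial in $n\ge2$ variables, of degree at most an even integer $e$. Let $\Theta\ge\max(R,6n)$ bound the absolute values of its coefficients. If the minimum of $G$ on $[-R,R]^n$ is positive, it is at least $(2^{4-n/2}\,\Theta\, e^n)^{-n(2e)^n}$.*

**Lemma 5.** *Let $p$ have rank $d\le D$. Let $\mathcal H$ be the set of Hankel matrices of order $3D$, rank at most $d$ and norm at most 1. There are $\sigma,\mu_0>0$ such that every $H\in\mathcal H$ with $\|r_H-p\|_{[4d-2]}\le2\mu_0$ has $\sigma_d(H^{(3D-1)})\ge\sigma$.*

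*Proof.* Since $\mathcal H$ is compact, it suffices to show that $\|r_H-p\|_{[4d-2]}=0$ implies $\operatorname{rank}H^{(3D-1)}=d$.

The $d+2$ ranks of $H^{(2d-1)},\dots,H^{(3d)}$ are nondecreasing and lie in $\{0,\dots,d\}$. So $H^{(j)}$ and $H^{(j+1)}$ have the same rank $k\le d$ for some $j$ with $2d-1\le j\le3d-1$. Proposition 1 gives a $k$-state FST that reproduces $H$ on aligned sequences of length at most $4d-2$. It agrees with $p$ on pairs of length at most $4d-2$, so it computes $p$ by Proposition 2(i). Hence $k=d$. □

#### 7.2.1 Completion of the proof

Assume (1). A minimal model is feasible, so the optimal value of either program is at most $d$. Every solution is within $2\mu$ of $p$ in $\|\cdot\|_{[4d-2]}$.

For (2), take $\mu_0$ from Lemma 5. A solution then has $\operatorname{rank}H=\operatorname{rank}H^{(3D-1)}=d$. By Proposition 1, its spectral FST has $d$ states, has weights bounded by $1/\sigma$, and agrees with $r_H$ on pairs of length at most $4d-2$.

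For (3), there is nothing to prove about the rank if $d=1$. If $d\ge2$, let
$$\gamma=\min_{A\in\mathcal B_{d-1,R}}\|r_A-p\|_{[4d-2]}.$$
This is positive by compactness and Proposition 2(i). If $\mu<\gamma/2$, every solution has exactly $d$ states.

In both cases $\hat A$ lies in a fixed bounded set and $\|r_{\hat A}-p\|_{[4d-2]}\le2\mu$. The map
$$A\mapsto\big(r_A(s,t)-p(s,t)\big)_{|s|+|t|\le4d-2}$$
has degree at most $4d$ in $n_d$ variables. Its zero set is $\mathcal V_p$, by Proposition 2(i). Lemma 3 gives (i), since $4d(24d-3)^{n_d-1}\le\bar\kappa$.

For (ii), let $q$ be the common denominator. On $\mathcal B_{d-1,R}$, the function $q^{8d}\|r_A-p\|^2_{[4d-2]}$ is an integer polynomial of degree at most $8d$, with coefficients bounded by $(2^b|\Sigma|D)^{O(D)}$. Its minimum is $q^{8d}\gamma^2$. Lemma 4 gives $\gamma/2\ge(2^bR)^{-(2D)^{O(n_D)}}$. □

### 7.3 Proof of Proposition 5

We first reduce a matrix system to three bilinear equations with nonnegative coefficients. Put $r=(q+2g)\nu$ and $c=(q+2)\nu$. The hypothesis on $d$ gives $d\ge2r+2c+1$.

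**Lemma 6.** *There are nonnegative matrices $F_i,G_i,B_i$, for $i=1,2,3$, independent of $E$, such that the solutions of the matrix system correspond bijectively to the solutions $P,Q\in\mathbb R^{r\times c}$ of*
$$\Psi_i(P,Q):=PG_i+F_iQ-PB_iQ=\hat E_i\qquad(i=1,2,3).\tag{4}$$
*Here $\hat E_1=\hat E_2=0$, and $\hat E_3$ consists of the entries of $E$ padded with zeros. The correspondence is given in both directions by linear maps independent of $E$. All entries of $G_3$ are at least 1. For solutions with entries in $[-\varrho,\varrho]$, the entries of $P,Q$ lie in $[-2\varrho,2\varrho]$, and $F_i-PB_i$ and $G_i-B_iQ$ are nonnegative.*

*Proof.* Stack the unknowns into a $g\nu\times\nu$ matrix $W$, and let $\pi_j$ be the 0/1 matrix with $\pi_jW=W_j$. Introduce new unknowns $Y_1,\dots,Y_q$ and $W'$. The system is equivalent to
$$Y_i-\pi_{a_i}W=0,\qquad W-W'=0,\qquad \epsilon_iY_i\pi_{b_i}W'+\sum_jc_{ij}\pi_jW'=E_i.$$

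Form the $r\times c$ block-diagonal matrix $X=\operatorname{diag}(Y_1,\dots,Y_q,W,W')$, with blocks $X_1,\dots,X_{q+2}$. Block $(u,v)$ of the equation
$$XG+FX+XBX=\hat E_3\tag{5}$$
has left-hand side $X_uG_{uv}+F_{uv}X_v+X_uB_{uv}X_v$. Place the three families of equations in blocks $(i,q+1)$, $(q+1,q+2)$ and $(i,q+2)$, and set all other coefficients to zero. Then (5) expresses the system, and $B$ has entries in $\{0,1\}$.

Let $\Delta_r$ and $\Delta_c$ be diagonal, with value $u$ on the $u$-th row block and column block respectively. An arbitrary $r\times c$ matrix $X$ is block-diagonal exactly when $X\Delta_c=\Delta_rX$.

Let $\Gamma_n=\mathrm{Id}+\mathbf 1\mathbf 1^\top$, whose inverse is $\mathrm{Id}-\mathbf 1\mathbf 1^\top/(n+1)$. For $\lambda>0$, set
$$\begin{aligned}G_1&=\Gamma_c,&F_1&=\Gamma_r,&B_1&=0,\\G_2&=\Gamma_c\Delta_c,&F_2&=\Delta_r\Gamma_r,&B_2&=0,\\G_3&=\Gamma_c(\lambda\,\mathrm{Id}+G),&F_3&=(\lambda\,\mathrm{Id}-F)\Gamma_r,&B_3&=\Gamma_cB\Gamma_r.\end{aligned}$$
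The first equation of (4) says that $P\Gamma_c=-\Gamma_rQ$. Call this matrix $X$. The second says that $X$ is block-diagonal. The third is (5), because the terms in $\lambda$ cancel.

If $X$ has entries in $[-\varrho,\varrho]$, the formula for $\Gamma_n^{-1}$ bounds those of $P$ and $Q$ by $2\varrho$. The matrices $PB_3=XB\Gamma_r$ and $B_3Q=-\Gamma_cBX$ have entries bounded by $2d^2\varrho$. Any integer $\lambda\ge1+2d^2\varrho+2d\max_{j,l}(|F_{jl}|,|G_{jl}|)$ therefore gives all the required inequalities. □

Next we build the FST. Among the states $1,\dots,d$, let $I$ be the first $r$, $J$ the next $c$, $L$ the last $c$, and $K$ the $r$ states just before $L$. At least one state lies between $J$ and $K$. We regard the following as $d\times d$ matrices supported on the indicated blocks:
$$P:I\times J,\quad Q:K\times L,\quad B_i:J\times K,\quad F_i:I\times K,\quad G_i:J\times L,\quad\hat E_i:I\times L.$$
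Let $P_0$ and $Q_0$ have all entries equal to $2\varrho$ on $I\times J$ and $K\times L$ respectively, and zero elsewhere. Let $\Pi$ be the shift, with $\Pi_{j,j+1}=1$. Define $A(P,Q)$ by $\alpha_1=e_1$, $\alpha_\infty=e_d$, and
$$M^a_*=\Pi,\qquad M^{x_i}_*=B_i,\qquad M^*_y=(P_0+P)+(Q_0+Q),$$
$$M^a_y=(P_0-P)\Pi+\Pi(Q_0-Q),\qquad M^{x_i}_y=(F_i-PB_i)+(G_i-B_iQ).$$
All other matrices are zero. These matrices are strictly upper triangular, so the support is finite.

Let $f_0$ be the function computed by $A(0,0)$. Write $z_{ijl}=(a^{j-1}x_ia^{d-l},\,yy)$ for $j\in I$ and $l\in L$, and define
$$f_E=f_0+\sum_{i,j,l}(\hat E_i)_{jl}\,\mathbf 1_{z_{ijl}}.$$

**Lemma 7.** *For all $P,Q$, the FST $A(P,Q)$ computes $f_0+\sum_{i,j,l}\Psi_i(P,Q)_{jl}\,\mathbf 1_{z_{ijl}}$.*

*Proof.* We work with polynomials in noncommuting variables $a,x_1,x_2,x_3$ and a central variable $y$. Put
$$\mathsf A=a\Pi+\sum_ix_iB_i,\qquad\mathsf N=P_0+Q_0+a(P_0\Pi+\Pi Q_0)+\sum_ix_i(F_i+G_i),$$
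$$\mathsf L_0=\mathrm{Id}-\mathsf A-y\mathsf N,\qquad\mathsf L=\mathsf L_0-yP(\mathrm{Id}-\mathsf A)-y(\mathrm{Id}-\mathsf A)Q.$$
The generating polynomials of $A(0,0)$ and $A(P,Q)$ are $e_1^\top\mathsf L_0^{-1}e_d$ and $e_1^\top\mathsf L^{-1}e_d$.

The block supports, together with the gap between $J$ and $K$, give
$$PQ=P\Pi Q=P\mathsf NQ=0,\qquad P\mathsf N=\sum_ix_iPG_i,\qquad\mathsf NQ=\sum_ix_iF_iQ.$$
With $\Psi=\sum_ix_i\Psi_i(P,Q)$, expansion therefore yields
$$\mathsf L':=(\mathrm{Id}-yP)\,\mathsf L_0\,(\mathrm{Id}-yQ)=\mathsf L+y^2\Psi.$$
Since $e_1^\top Q=0$ and $Pe_d=0$, we have $e_1^\top\mathsf L'^{-1}e_d=e_1^\top\mathsf L_0^{-1}e_d$. Also
$$\mathsf L^{-1}-\mathsf L'^{-1}=y^2\,\mathsf L'^{-1}\Psi\,\mathsf L^{-1}.$$
Both $\mathsf L$ and $\mathsf L'$ are upper triangular and agree with $\mathrm{Id}-a\Pi$ on $I\times I$ and $L\times L$. Hence $(\mathsf L'^{-1})_{1j}=a^{j-1}$ for $j\in I$, and $(\mathsf L^{-1})_{ld}=a^{d-l}$ for $l\in L$. As $\Psi$ is supported on $I\times L$, the claim follows. □

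The converse applies to arbitrary FSTs, with no assumption on their shape.

**Lemma 8.** *If an FST $A$ with at most $d$ states computes $f_E$, then it has $d$ states and (4) has a solution. The entries of $P$ in this solution are fixed affine functions of the values $r_A(w)$ with $|w|\le2d$.*

*Proof.* Let $\mathsf F(y)$ and $\mathsf G(y)$ be the matrices of formal power series whose $j$-th row and $l$-th column, for $1\le j,l\le d$, are respectively
$$\sum_{n\ge0}y^n\sum_{w\in[a^{j-1},y^n]}\alpha_1^\top M_w\qquad\text{and}\qquad\sum_{n\ge0}y^n\sum_{w\in[a^{d-l},y^n]}M_w\alpha_\infty.$$
The value $f_E(a^n,\varepsilon)$ is 1 for $n=d-1$ and 0 otherwise. Thus $\mathsf F(0)\mathsf G(0)=\mathrm{Id}$, and $A$ has exactly $d$ states. After a change of basis, which preserves aligned values, $\mathsf F(0)=\mathsf G(0)=\mathrm{Id}$. The corresponding matrices $\mathsf F_0,\mathsf G_0$ of $A(0,0)$ also have constant term $\mathrm{Id}$.

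Split each alignment of $(a^{j-1}x_ia^{d-l},y^n)$ at the bi-symbol that carries $x_i$. Since $A$ computes $f_E$, this gives
$$\mathsf F\,(M^{x_i}_*+yM^{x_i}_y)\,\mathsf G=\mathsf F_0\,\big(B_i+y(F_i+G_i)\big)\,\mathsf G_0+y^2\hat E_i.$$
Write
$$\mathsf F^{-1}\mathsf F_0=\mathrm{Id}-yP'+y^2P''+\cdots,\qquad\mathsf G_0\mathsf G^{-1}=\mathrm{Id}-yQ'+y^2Q''+\cdots.$$
Multiply the identity by $\mathsf F^{-1}$ on the left and $\mathsf G^{-1}$ on the right, and take the coefficient of $y^2$:
$$0=P''B_i+B_iQ''+P'B_iQ'-P'(F_i+G_i)-(F_i+G_i)Q'+\hat E_i.$$
The terms $P''B_i$ and $P'F_i$ vanish outside the columns $K$. The terms $B_iQ''$ and $G_iQ'$ vanish outside the rows $J$. The block $I\times L$ is therefore exactly (4), with $P=P'_{I\times J}$ and $Q=Q'_{K\times L}$.

Finally, $P'$ is the coefficient of $y$ in $\mathsf F-\mathsf F_0$. Since $\mathsf G(0)=\mathrm{Id}$, the coefficient of $y$ in $\mathsf F_{jl}$ is
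$$\sum_{w\in[a^{j-1},y]}r_A\big(w\,(a,*)^{d-l}\big),$$
and these aligned sequences have length at most $2d$. □

#### 7.3.1 Completion of the proof

The FST $A(0,0)$ has nonnegative weights, so $f_0\ge0$. The pair $z_{3jl}$ has a path that goes from $j$ to $J$ on $(*,y)$ and then to $l$ on $(x_3,y)$. This path has weight at least $2\varrho\ge\varrho+1$. Part (a) follows from Lemmas 6 and 8, and part (b) from Lemmas 6 and 7.

For (c), every transition not labelled $(a,*)$ leaves $I$, goes from $J$ to $K$, or enters $L$. A path uses at most three such transitions, so $A(0,0)$ has $O(d^6)$ paths and its table can be listed.

To compute $f_E$ with at most $2d$ states, add to $A(0,0)$ a copy $L'$ of $L$. Join $I$ to $L'$ on $(x_3,y)$ with weights $\hat E_3$, and join each state of $L'$ to its original on $(*,y)$ with weight 1. The bounds on time and weights follow from the explicit formulas above. □

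### 7.4 Proof of Proposition 6

A *circuit* on $\nu\times\nu$ matrices has gates for sums, products and constant matrices. It becomes a matrix system with one unknown and one equation per gate.

The next lemma combines Strassen's degeneration of matrix multiplication to independent products [17] with interpolation, as in [4]. Taking a tensor power keeps the linear maps cheap when they too must be written as matrix operations.

**Lemma 9.** *Let $k\ge1$, $n=2^{k^2}$ and $\nu=2^kn$. There is a circuit with $2^{O(k)}$ gates that maps a $\nu\times\nu$ matrix $X$ to the entrywise square of its upper-left $n\times n$ block, padded with zeros. Its constants are rational, with numerators and a common denominator of $2^{O(k)}$ bits. On inputs with entries in $[-1,1]$, all gates have entries bounded by $2^{2^{O(k)}}$.*

*Proof.* Put $u=2^k$ and index $2u\times2u$ matrices from 0. For $t\ne0$, define three linear maps on such matrices, with all unlisted entries equal to zero:
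$$\begin{aligned}\Lambda_1(X)_{ij}&=t^{i^2+2ij}X_{ij}&&(0\le i,j<u),\\\Lambda_2(Y)_{jl}&=t^{j^2-2jl}\,Y_{l-j,\,j}&&(0\le j<u,\ 0\le l-j<u),\\\Lambda_3(Z)_{ij'}&=t^{l^2-2il}Z_{il},\quad l=i+j'&&(0\le i,j'<u).\end{aligned}$$
Let $\Phi_t(X,Y)=\Lambda_3(\Lambda_1(X)\Lambda_2(Y))$. The three exponents sum to $(i+j-l)^2$, so
$$\Phi_t(X,Y)_{ij'}=\sum_jt^{(j-j')^2}X_{ij}\,Y_{i+j'-j,\,j},$$
where $j$ and $i+j'-j$ lie in $\{0,\dots,u-1\}$. Thus $\Phi_t$ is a polynomial in $t$ of degree less than $u^2$. At $t=0$ it is the entrywise product on indices below $u$.

On matrices of order $(2u)^k=\nu$, the tensor power satisfies
$$\Phi_t^{\otimes k}(X,Y)=\Lambda_3^{\otimes k}\big(\Lambda_1^{\otimes k}(X)\,\Lambda_2^{\otimes k}(Y)\big),$$
as one checks on Kronecker products. It has degree less than $m=ku^2$ in $t$. At $t=0$ it is the entrywise product on the $u^k=n$ indices whose digits are all below $u$. We relabel these indices as $1,\dots,n$. Interpolation gives
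$$\Phi_0^{\otimes k}=\sum_{t=1}^{m}(-1)^{t-1}\binom mt\Phi_t^{\otimes k}.$$

Each $\Lambda_i^{\otimes k}$ is a composition of $k$ maps, each acting on one tensor factor. Expanding in matrix units, each of these is a sum of at most $(2u)^4$ maps $X\mapsto UXV$ with constant $U,V$. The total number of gates is $O(k^2u^6)=2^{O(k)}$.

The nonzero constants are, up to sign, binomial coefficients or powers $t^e$ with $t\le m$ and $|e|=O(u^2)$. This gives the bound on their bit size. For each $t$ there are $3k$ linear stages, each enlarging entries by a factor at most $2^{2^{O(k)}}$, and one product of two nonconstant matrices. This gives the bound on gate values. □

**Lemma 10.** *With $n$ as above, put $\kappa=2^{n^2}$. There is a matrix system of size $n2^{O(k)}$, one entry of whose right-hand side is a parameter $\eta$, with a distinguished unknown entry $\xi$, such that:*

- *every solution has $\xi^\kappa=\eta$;*
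- *for $0\le\tau\le1/2$ and $\eta=\tau^\kappa$, there is a solution with $\xi=\tau$ and entries bounded by $2^{2^{O(k)}}$.*

*Proof.* Let $\mathrm{Sq}(X)$ be the output of the circuit in Lemma 9. Put $U=\sum_{j\le n}e_je_j^\top$ and $V=\sum_{j<n}e_{j+1}e_j^\top$, and impose
$$\mathrm{Sq}(X)-UXV-V^\top Xe_1e_n^\top=\eta\,e_ne_n^\top.$$
This takes $O(1)$ further gates and one further equation. List the entries of the upper-left block of $X$ row by row as $\xi_1,\dots,\xi_{n^2}$. The equation says exactly that $\xi_{j+1}=\xi_j^2$ for $j<n^2$, and that $\xi_{n^2}^2=\eta$.

Take $\xi=\xi_1$, which gives the first claim. For the second, set $\xi_j=\tau^{2^{j-1}}$ and set the other entries of $X$ to zero. □

#### 7.4.1 Completion of the proof

Fix a constant $c_0$ such that 8 times the size of this system, allowing for $O(1)$ more gates and equations, is at most $2^{k^2+c_0k}$. Given $d$, take the largest $k$ with $2^{k^2+c_0k}\le d$. Then $n\ge d\,2^{-O(\sqrt{\log d})}$, which is the stated bound on $\log_2\kappa=n^2$.

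Apply Proposition 5 with $\varrho=2^{2^{O(k)}}$ large enough to bound the right-hand sides and the solutions in Lemma 10. For $\eta=\tau^\kappa$, let $Z_\tau$ be the total mass of $f_E$, and let $p_\tau=f_E/Z_\tau$. By (a) and (b), $p_\tau$ has rank $d$ and is computed by a probabilistic $d$-state FST $A_\tau$.

Let $z$ be the pair that carries $\eta$. Then $p_0(z)>0$, $Z_\tau=Z_0+\tau^\kappa\ge1$, and
$$p_\tau=(1-\zeta)\,p_0+\zeta\,\mathbf 1_z,\qquad\zeta=\tau^\kappa/Z_\tau\le\tau^\kappa.\tag{6}$$

By (a), there are a constant $h_0$ and a fixed linear combination $h(A)$ of aligned values of length at most $2d$ such that, for every $A\in\mathcal V_{p_\tau}$, the number $Z_\tau h(A)+h_0$ is the entry $\xi$ of a solution. By Lemma 10, this number is $\pm\tau$. In particular, $h=-h_0/Z_0$ on $\mathcal V_{p_0}$. Since $\kappa\ge2$, there is $c_1>0$ such that, for all small $\tau$,
$$|h(A)-h(A')|\ge\frac{\tau}{Z_\tau}-\frac{|h_0|\tau^\kappa}{Z_0Z_\tau}\ge c_1\tau\qquad(A\in\mathcal V_{p_\tau},\ A'\in\mathcal V_{p_0}).\tag{7}$$
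The function $h$ is a polynomial in the weights, so it is Lipschitz on bounded sets.

*Part (i).* Take $\tau=(\mu/14)^{1/\kappa}$. By (6), $\|p_\tau-p_0\|_2\le\mu/7$. Under (1), the Hankel matrix of $A_\tau$ is therefore feasible for (2). Its rank is at most $d$, and Section 7.2.1 shows that the optimal value is $d$ for small $\mu$. So it is a solution.

Its spectral FST $\hat A$ has weights bounded independently of $\mu$, and $h(\hat A)=h(A_\tau)$ by Proposition 1. By (7) and the Lipschitz property, $\operatorname{dist}(\hat A,\mathcal V_{p_0})$ is at least a constant times $\tau$.

*Part (ii).* By (6),
$$\mathrm{KL}(p_\tau\|p_0)\le\chi^2(p_\tau\|p_0)\le\tau^{2\kappa}/p_0(z).$$
Take $\tau_N=c_2N^{-1/(2\kappa)}$ with $c_2$ small. By Pinsker's inequality, the two laws of the sample are then within $1/3$ in total variation.

By (7) and the Lipschitz property on $\mathcal B_{d,R+1}$, there is $c_3>0$ such that no member of $\mathcal B_{d,R}$ is within $c_3\tau_N$ of both $\mathcal V_{p_0}$ and $\mathcal V_{p_{\tau_N}}$. The two success probabilities therefore sum to at most $4/3$, and one of them is at most $2/3$.

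*Part (iii).* Add the equation $\xi=1/2$, in the form
$$e_1e_1^\top Xe_1e_1^\top=\tfrac12e_1e_1^\top.$$
The new system has no solution for $\eta=0$, and has a solution bounded by $\varrho$ for $\eta=2^{-\kappa}$. Let $p$ and $p'$ be the two normalized functions given by Proposition 5.

By (a) and (b), $p$ has rank greater than $d$, while $p'$ has rank $d$ and is computed by a probabilistic $d$-state FST. The bounds on the weights follow from (c), since $2^{O(k)}\le d^{O(1)}$. As in (6), the total variation distance between $p$ and $p'$ is at most $2^{-\kappa}$.

The laws of samples of size $N$ are then within $N2^{-\kappa}$ in total variation. An estimator that is correct on both with probability at least $2/3$ forces $N2^{-\kappa}\ge1/3$. □
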